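# Exact Minimax Error of Unlabeled Agents Learning from Pairwise Statistics over Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Graph regularization of predicted labels allows agents without labels to train their own classifiers. Such formulations see the data only through the joint distributions of neighboring feature vectors and the labeled distributions at informed agents. This paper determines the smallest worst-case error that can be achieved from this information. The agents share a binary label, and each makes a possibly randomized decision from its own features. If every agent has Bayes error at most $\varepsilon$, the minimax error $d$ hops from the labeled set is exactly $\min\{1/2,\ \varepsilon/(2^{1/(d+1)}-1)\}$, on every connected graph. An exact formula is also obtained for unequal Bayes errors. For one-hot features, a streaming recursion that sends one scalar per link and uses Huber's penalty approaches this value in time average. In contrast, on a large complete graph with equal weights, every stationary point of the label Lasso or Laplacian formulation can have error close to $1/2$ one hop from the labeled agent.**

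***Index Terms*—Decentralized classification, semi-supervised learning over graphs, minimax lower bounds, Huber penalty.**

## I. Introduction

In multitask learning over graphs, each agent keeps its own model and a regularizer couples neighboring models [2]. When agents observe different kinds of features, their parameters cannot be compared, but their predictions can [3]. Issa, Nassif, Rizk, and Sayed [1] use this idea to train agents that lack labels. Their recursion is a stochastic (sub)gradient method for the aggregate cost

$$
\sum_{k} q_kJ_k(w_k)+\eta\sum_{\{k,\ell\}\in\mathcal E}a_{k\ell}\,\mathbb E f\big(\tanh(ch_k^\top w_k)-\tanh(ch_\ell^\top w_\ell)\big). \tag{1}
$$

Here $h_k$ is the feature vector of agent $k$, $J_k$ is its ridge-regularized logistic risk, and $q_k$ is the probability that it receives a label. The penalty is $f(x)=|x|$ (label Lasso) or $f(x)=x^2/2$ (graph Laplacian).

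The mean-square analysis in [1] requires $q_k>0$ at every agent. The largest experimental gains, however, occur when most agents have $q_k=0$. It is therefore natural to ask how accurate such an agent can become if the losses, penalty, weights, and models in (1) may all be redesigned. Any such redesign still depends on the data only through pairs: two neighboring feature vectors, or a label and the features of a labeled agent.

Learning one view from another goes back to co-training [4], which was analyzed under conditional independence. Che and Eysenbach [5] study transfer through an intermediate modality under a Markov assumption, and show that pairwise distributions alone do not identify the missing conditional distribution. Minimax classification from pairwise marginals is studied in [6], where every feature is paired with the label. In gradual domain adaptation, an error bound exponential in the length of the chain [7] was improved to a linear one [8]; there the domains share a feature space and are close in Wasserstein distance. For chains of agents with different features [9], optimal rates in the depth are now available [10], [11], but every agent trains on the label. These results do not determine the error of an agent that never sees a label.

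This paper determines that error for agents with a common binary label and arbitrarily dependent features. Suppose that agent $\ell$ has Bayes error at most $\varepsilon_\ell$. For a path $\pi$ from a labeled agent to agent $k$, endpoints included, define $R_\pi>0$, and then $R_k$, by

$$
\prod_{\ell\in\pi}\Big(1+\frac{\varepsilon_\ell}{R_\pi}\Big)=2,\qquad R_k\triangleq\min\Big\{\frac12,\ \min_\pi R_\pi\Big\}. \tag{2}
$$

We show that $R_k$ is the minimax error over all randomized classifiers of $h_k$ that are determined by the pairwise distributions above. For equal errors $\varepsilon$ and distance $d$, a triangle inequality applied to relayed conditional means gives the upper bound $2(d+1)\varepsilon$. Formula (2) shows that the true cost of a hop tends to $\varepsilon/\ln2$, until the error reaches $1/2$.

Sec. II describes the problem and the algorithm. Sec. III proves the matching bounds. Sec. IV returns to formulation (1), and Sec. V concludes.

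## II. Decentralized learning from pairwise statistics

Consider a finite connected graph $(\mathcal V,\mathcal E)$ with a nonempty set $\mathcal S$ of labeled agents. The other agents never receive labels. Agent $\ell$ observes $h_\ell\in\mathbb R^{M_\ell}$.

**Assumption 1** *The agents share a label $\gamma\in\{\pm1\}$. The Bayes error for predicting $\gamma$ from $h_\ell$ is at most $\varepsilon_\ell\in(0,1/2]$.*

Let $\mathcal P$ be the set of joint distributions that satisfy Assumption 1, with arbitrary finite dimensions $M_\ell$. The *local marginals* of $P\in\mathcal P$ are the distributions of $(\gamma,h_\ell)$ for $\ell\in\mathcal S$ and of $(h_\ell,h_{\ell'})$ for $\{\ell,\ell'\}\in\mathcal E$.

A *classifier* for agent $k$ is a measurable function $\phi:\mathbb R^{M_k}\to[0,1]$, giving the probability of deciding $+1$. Its error is

$$
\operatorname{err}_P(\phi)=P(\gamma=1)-\mathbb E\,\gamma\phi(h_k). \tag{3}
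$$

A *local rule* maps the local marginals to a classifier. It may know the graph and the bounds $\varepsilon_\ell$. We seek

$$
R_k^\star\triangleq\inf_{\text{local rules}}\ \sup_{P\in\mathcal P}\ \operatorname{err}_P(\phi). \tag{4}
$$

Any selection of a minimizer or stationary point from the function (1) is a local rule. So is any learning protocol, even with unlimited communication, in which each sample is observed only by the two ends of one link or, with its label, by one labeled agent. A protocol that forwards the label of one common sample over many hops is not local; see Remark 2.

**Messages.** Number the agents of a path $1,\dots,n$, with $1\in\mathcal S$, and choose thresholds $\lambda_j>0$. Write $[x]_\lambda$ for $x$ clipped to $[-\lambda,\lambda]$. Agent $j$ converts a score $m\in[0,1]$ into a message $\sigma_j(m)$. For unit thresholds and $m\ge1/2$,

$$
\sigma_1(m)=2m-1,\qquad \sigma_j(m)=j-(j-1)m^{-1/(j-1)}\quad(j\ge2). \tag{5}
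$$

For general thresholds, define for $t\ge1$ and $x\in[0,1]$

$$
G_j(t)\triangleq\min\Big\{\sum_{b=1}^j\lambda_b(r_b-1):\ r_b\ge1,\ \prod_{b=1}^jr_b=t\Big\}, \tag{6}
$$

$$
V_j(x)\triangleq g_j(\max\{x,1-x\}),\qquad\text{where } g_j(p)\triangleq p\,G_j(1/p), \tag{7}
$$

and let $V_0\equiv+\infty$. For $m\ge1/2$, set

$$
u\triangleq\min\{V_{j-1}(m),\,2\lambda_jm(1-m)\},\qquad
\sigma_j(m)\triangleq\min\Big\{\lambda_j-\frac um,\ \inf_{m<x\le1}\frac{u-V_j(x)}{x-m}\Big\}, \tag{8}
$$

where an empty infimum is $+\infty$. For $m<1/2$, set $\sigma_j(m)\triangleq-\sigma_j(1-m)$. We verify after Lemma 2 that (8) reduces to (5) for unit thresholds.

---

**Algorithm 1: Huber relay along a path**

Initialize $w_{j,-1}=0$. At each iteration $i\ge0$, on a fresh sample, agent $j$ computes

$$
z_j=h_j^\top w_{j,i-1},\qquad m_j=\tfrac12(1+[z_j]_1),\qquad\theta_j=\sigma_j(m_j),
$$

and sends $\theta_j$ to agent $j+1$. The error signals are

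$$
e_1=\lambda_1\gamma,\qquad e_j=[\theta_{j-1}-\theta_j]_{\lambda_j}\quad(j\ge2). \tag{9}
$$

Let $\bar e_j=0$ if $|z_j|>1$ and $z_je_j>0$, and let $\bar e_j=e_j$ otherwise. Update

$$
w_{j,i}=w_{j,i-1}+\mu\,\bar e_jh_j. \tag{10}
$$

Agent $n$ decides $\operatorname{sign}(\theta_n+\kappa U)$, where $\kappa\triangleq G_n(2)$ and $U$ is an independent uniform variable on $[-1,1]$.

---

In the *synchronous* version, all updates in an iteration use the same sample. In the *link-wise* version, each update uses an independent sample, and agent $j-1$ evaluates its message on the sample that it shares with agent $j$. The link-wise version is a local rule. With unit thresholds, the recursion needs no knowledge of the $\varepsilon_\ell$, and one run on a shortest-path forest serves all agents.

Algorithm 1 differs from the recursion in [1] in three main respects. First, information moves only away from the labeled agent. Second, the signal (9) is the derivative of Huber's penalty [12], which joins the two penalties in (1). As in GLM-tron [13], the update omits the derivative of the output nonlinearity. Third, that nonlinearity depends on the position along the path, and the decision is randomized. Clipped randomized decisions also arise in minimax classifier aggregation [14].

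## III. Minimax analysis

### A. Lower bound

In the following construction, the label indicates whether a random point lies in a box. Each agent misses a few coordinates, sees the later ones directly, and sees the earlier ones after an unknown shift. The pattern resembles a hybrid argument in cryptography. Boxes are natural here because they are extremal in the Loomis–Whitney inequality [15].

**Theorem 1** *Fix an agent $k$ and $0<R<R_k$. There is a finite family $\{P_\omega\}\subset\mathcal P$, with balanced labels, one-hot features, and identical local marginals, such that every classifier $\phi$ for agent $k$ satisfies*

$$
\max_\omega\operatorname{err}_{P_\omega}(\phi)\ge R. \tag{11}
$$

*Proof.* Choose rational numbers $r_\ell$ with $1+\varepsilon_\ell/R_k\le r_\ell\le1+\varepsilon_\ell/R$. Let $p_\ell$ be the smallest product of these numbers along a path from $\mathcal S$ to $\ell$. By (2), $p_k\ge2$. Moreover, $p_\ell=r_\ell$ on $\mathcal S$, and $p_\ell\le r_\ell p_{\ell'}$ for neighbors. Put $\alpha_\ell=\min\{2,p_\ell/r_\ell\}$ and $\beta_\ell=\min\{2,p_\ell\}$. Then

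$$
\begin{gathered}
1\le\alpha_\ell\le\beta_\ell\le r_\ell\alpha_\ell,\qquad\beta_k=2,\\
\alpha_\ell=1\ \text{ for }\ell\in\mathcal S,\qquad\alpha_\ell\le\beta_{\ell'}\ \text{ for }\{\ell,\ell'\}\in\mathcal E.
\end{gathered}\tag{12}
$$

List the distinct values of all $\alpha_\ell,\beta_\ell$ as $1=t_0<\dots<t_K=2$. Choose a positive integer $Q$ such that every $Qt_{s-1}/t_s$ is an integer. Let $\xi$ be uniform on $\mathbb Z_Q^K$, and call coordinate $s$ *good* if $\xi_s\in\{0,\dots,Qt_{s-1}/t_s-1\}$. All coordinates are good with probability $\prod_st_{s-1}/t_s=1/2$.

For $\omega\in\mathbb Z_Q^K$, define $P_\omega$ as follows. Every agent observes an independent bit $B$ with $P(B=1)=2R$, the same bit for all agents. If $B=0$, the label is a fair sign that every agent observes as a feature. If $B=1$, then $\gamma=1$ exactly when all coordinates are good, and agent $\ell$ observes:

- the shifted coordinate $\xi_s+\omega_s$, if $t_s\le\alpha_\ell$;
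- the unshifted coordinate $\xi_s$, if $t_{s-1}\ge\beta_\ell$;
- none of the remaining coordinates.

Let $h_\ell$ be the one-hot encoding of this finite observation.

*Local marginals.* A coordinate that is shifted for $\ell$ and unshifted for a neighbor $\ell'$ would give $t_s\le\alpha_\ell\le\beta_{\ell'}\le t_{s-1}$, which is impossible. Hence, given $B=1$, any set of pairwise adjacent agents observes a fixed function of a vector containing just one of $\xi_s$ and $\xi_s+\omega_s$ for each $s$. This vector is uniform for every $\omega$. Labeled agents see no shifted coordinate, so their joint distribution with $\gamma$ does not depend on $\omega$ either.

*Bayes errors.* Under $P_\omega$, consider the classifier at agent $\ell$ that is correct when $B=0$ and, when $B=1$, removes the shifts and decides $+1$ exactly when all visible coordinates are good. The hidden coordinates are all good with probability $\alpha_\ell/\beta_\ell$. Independently, the visible ones are all good with probability $\beta_\ell/(2\alpha_\ell)$. The error is therefore

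$$
2R\,\frac{\beta_\ell}{2\alpha_\ell}\Big(1-\frac{\alpha_\ell}{\beta_\ell}\Big)=R\Big(\frac{\beta_\ell}{\alpha_\ell}-1\Big)\le R(r_\ell-1)\le\varepsilon_\ell .
$$

*Error at agent $k$.* Since $\beta_k=2$, agent $k$ sees only shifted coordinates. If $\omega$ is uniform, then $\xi+\omega$ is independent of $\xi$. Given $B=1$, the label is then a fair sign independent of $h_k$. The average of $\operatorname{err}_{P_\omega}(\phi)$ over $\omega$ is thus at least $2R\cdot\frac12$. ■

The obstruction is not a weakness of logistic regression. With one-hot features, $J_\ell$ separates over coordinates, and the signs of its minimizer form a Bayes classifier.

### B. Analysis of Algorithm 1

We measure the quality of a message by a loss that changes along the path. These losses are affine majorants of the functions $V_j$, in the spirit of Savage's representation of scoring rules [16].

**Lemma 1** *For $j\ge1$, $V_j$ is concave and symmetric about $1/2$, and*

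$$
0\le V_j(x)\le\lambda_j\min\{x,1-x\},\qquad V_j\le V_{j-1}. \tag{13}
$$

*For $j\ge2$, $m\ge1/2$, and $0\le x\le m$,*

$$
V_j(x)\le\frac xmV_{j-1}(m)+\lambda_j(m-x). \tag{14}
$$

*Proof.* Taking $r_j=t$, or $r_j=1$, in (6) gives (13). The function $G_j$ is the inverse of

$$
v\mapsto\max\Big\{\prod_{b\le j}(1+vs_b/\lambda_b):\ s_b\ge0,\ \sum_bs_b=1\Big\},\qquad v\ge0 .
$$

This map is strictly increasing. It is also convex, being a maximum of polynomials with nonnegative coefficients. Hence $G_j$ is concave, and so is its perspective $g_j$.

For $a\in[0,1]$, the inequality $r^a-1\le a(r-1)$ gives $G_j(t^a)\le aG_j(t)$. Given $0<x\le1/2$, take $a=\ln(1-x)/\ln x$. Since $\ln x/(x-1)$ is decreasing, $(1-x)a\le x$. Consequently,

$$
g_j(1-x)\le(1-x)\,a\,G_j(1/x)\le g_j(x).
$$

Thus $V_j(x)=\min\{g_j(x),g_j(1-x)\}$ on $(0,1)$, which is concave. By (13), $V_j$ is continuous at the endpoints.

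Finally, for $0<x\le m$, the choice $r_j=m/x$ gives $G_j(1/x)\le G_{j-1}(1/m)+\lambda_j(m/x-1)$. Multiplying by $x$ and using $V_j\le g_j$ proves (14). The case $x=0$ is immediate. ■

With $u$ as in (8), define

$$
L_{j,m}(x)\triangleq u-\sigma_j(m)(x-m)\qquad(m\ge1/2), \tag{15}
$$

and let $L_{j,m}(x)\triangleq L_{j,1-m}(1-x)$ for $m<1/2$. In both cases $L_{j,m}$ is affine with slope $-\sigma_j(m)$.

**Lemma 2** *For all $j\ge1$ and $m\in[0,1]$,*

$$
L_{j,m}\ge V_j\text{ on }[0,1],\qquad L_{j,m}(m)\le V_{j-1}(m),\qquad L_{j,m}(y)\le\lambda_j|y-m|\ \text{ for }y\in\{0,1\}. \tag{16}
$$

*Proof.* By symmetry, take $m\ge1/2$. Write $L,\sigma,\lambda$ for $L_{j,m},\sigma_j(m),\lambda_j$. By (13), $u\ge V_j(m)$. Definition (8) directly gives $L(m)\le V_{j-1}(m)$, $L(0)\le\lambda m$, and $L\ge V_j$ on $(m,1]$. It remains to show that $L\ge V_j$ on $[0,m)$ and that $L(1)\le\lambda(1-m)$.

Suppose first that $\sigma=\lambda-u/m$. Then $L(x)=ux/m+\lambda(m-x)$, and $u\le2\lambda m(1-m)$ gives $L(1)\le\lambda(1-m)$. If $u=V_{j-1}(m)$, the remaining claim is (14). Otherwise,

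$$
L(x)=\lambda\big(m(1-x)+(1-m)x\big)\ge\lambda\min\{x,1-x\}\ge V_j(x). \tag{17}
$$

Suppose next that $\sigma$ equals the infimum in (8), so that $m<1$. For $x<m<x'$, concavity and $u\ge V_j(m)$ give

$$
\frac{u-V_j(x')}{x'-m}\ge\frac{V_j(x)-u}{m-x}.
$$

Taking the infimum over $x'$ yields $L(x)\ge V_j(x)$. Since $V_j$ is nonincreasing on $[1/2,1]$, we also have $V_j(x')\le\min\{u,\lambda(1-m)\}$. Hence

$$
\sigma\ge\frac{\max\{0,\,u-\lambda(1-m)\}}{1-m},
$$

which gives $L(1)\le\lambda(1-m)$. ■

We can now verify (5). For unit thresholds, the arithmetic–geometric mean inequality gives $G_j(t)=j(t^{1/j}-1)$. For $j\ge2$, (13) gives $u=V_{j-1}(m)$, and the same inequality yields

$$
\frac{ux}m+m-x=x\Big((j-1)m^{-1/(j-1)}+\frac mx-j\Big)\ge g_j(x).
$$

The first term in (8) is therefore the minimum, which is (5). For $j=1$, use (17).

The next inequality explains the role of Huber's penalty. It bounds the loss added by one hop by an expression that is linear in the unobserved label, with an observed coefficient.

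**Lemma 3** *For $j\ge2$, $m,m'\in[0,1]$, and $y\in\{0,1\}$,*

$$
L_{j,m}(y)-L_{j-1,m'}(y)\le(y-m)\,\big[\sigma_{j-1}(m')-\sigma_j(m)\big]_{\lambda_j}. \tag{18}
$$

*Proof.* The function $D=L_{j,m}-L_{j-1,m'}$ is affine with slope $\Delta=\sigma_{j-1}(m')-\sigma_j(m)$. By (16), $L_{j,m}(m)\le V_{j-1}(m)\le L_{j-1,m'}(m)$. Thus $D(m)\le0$, and $D(y)\le(y-m)\Delta$. Since $L_{j-1,m'}\ge0$, we also have $D(y)\le\lambda_j|y-m|$. The right side of (18) is $(y-m)\Delta$ clipped at $\pm\lambda_j|y-m|$, which is at least the smaller of these two bounds. ■

Let $\phi_i$ denote the classifier of agent $n$ based on $w_{n,i-1}$.

**Theorem 2** *Assume a common label, independent and identically distributed samples, and $\mathbb E\|h_j\|^2<\infty$. For arbitrary vectors $w_j^\bullet$, let $\varepsilon_j^\bullet\triangleq\frac12\mathbb E|\gamma-h_j^\top w_j^\bullet|$. For every $\mu>0$ and $T\ge1$, both versions of Algorithm 1 satisfy*

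$$
\frac1T\sum_{i=0}^{T-1}\mathbb E\operatorname{err}_P(\phi_i)\le\frac1\kappa\sum_{j=1}^n\Big(\lambda_j\varepsilon_j^\bullet+\frac{\|w_j^\bullet\|^2}{4\mu T}+\frac{\mu\lambda_j^2}{4}\mathbb E\|h_j\|^2\Big). \tag{19}
$$

*For unit thresholds, $\kappa=n(2^{1/n}-1)>\ln2$. For $\lambda_j=1/(R_\pi+\varepsilon_j)$, where $\pi$ is the path in use, $\kappa^{-1}\sum_j\lambda_j\varepsilon_j=R_\pi$.*

*Proof.* Put $y=(1+\gamma)/2$. Let $A_{j,i}=\mathbb EL_{j,m_j}(y)$ at iteration $i$, and let $A_{0,i}=0$. A fresh sample is independent of the current iterates, so $A_{j,i}$ is the same on either link of agent $j$. Lemma 3 for $j\ge2$, and (16) for $j=1$, give

$$
A_{j,i}-A_{j-1,i}\le\tfrac12\mathbb E\big(\gamma-[z_j]_1\big)e_j\le\tfrac12\mathbb E(\gamma-z_j)\bar e_j. \tag{20}
$$

The second inequality holds pointwise. It is an equality when $|z_j|\le1$. If $z_j>1$ and $e_j>0$, then $(\gamma-1)e_j\le0$. If $z_j>1$ and $e_j\le0$, then $(\gamma-1)e_j\le(\gamma-z_j)e_j$. The case $z_j<-1$ is symmetric. This treatment of clipping is familiar from constrained online learning [17].

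We now use the standard online gradient identity [18]. With $\widetilde w_{j,i}=w_j^\bullet-w_{j,i}$, recursion (10) gives

$$
(\gamma-z_j)\bar e_j=(\gamma-h_j^\top w_j^\bullet)\bar e_j+\frac{\|\widetilde w_{j,i-1}\|^2-\|\widetilde w_{j,i}\|^2}{2\mu}+\frac\mu2\bar e_j^2\|h_j\|^2 .
$$

Substitute this into (20), use $|\bar e_j|\le\lambda_j$, and sum over $i$ and $j$. It follows that $T^{-1}\sum_iA_{n,i}$ is at most $\kappa$ times the right side of (19).

For $L=L_{n,m_n}$, we have $L(0)+L(1)\ge2V_n(1/2)=\kappa$ and $L(0)-L(1)=\theta_n$. Since $L\ge0$, the probability of deciding $+1$ satisfies

$$
\tfrac12\big(1+[\theta_n/\kappa]_1\big)\le\max\Big\{0,\frac{\kappa+\theta_n}{2\kappa}\Big\}\le\frac{L(0)}\kappa .
$$

Likewise, the probability of deciding $-1$ is at most $L(1)/\kappa$. Thus $\mathbb E\operatorname{err}_P(\phi_i)\le A_{n,i}/\kappa$, which proves (19).

The value of $\kappa$ for unit thresholds follows from the formula for $G_n$ above. For $\lambda_j=1/(R_\pi+\varepsilon_j)$, put $r_j^\star=1+\varepsilon_j/R_\pi$. Whenever $\prod_jr_j=2$,

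$$
\sum_j\lambda_jr_j=\frac1{R_\pi}\sum_j\frac{r_j}{r_j^\star}\ge\frac n{R_\pi},
$$

with equality at $r^\star$. Hence $\kappa=\sum_j\lambda_j(r_j^\star-1)=\sum_j\lambda_j\varepsilon_j/R_\pi$. ■

For one-hot features, take $w_j^\bullet$ to be the vector of Bayes decisions. Then $\varepsilon_j^\bullet$ is the Bayes error and $\|w_j^\bullet\|^2=M_j$. With the second choice of thresholds, the time-averaged error is at most $R_\pi+O(\mu)+O(1/(\mu T))$.

### C. The minimax error

**Theorem 3** *Under Assumption 1, $R_k^\star=R_k$ for every connected graph, every nonempty labeled set, and every agent $k$. In particular, if all $\varepsilon_\ell=\varepsilon$ and agent $k$ is $d$ hops from $\mathcal S$, then*

$$
R_k^\star=\min\Big\{\frac12,\ \frac{\varepsilon}{2^{1/(d+1)}-1}\Big\}. \tag{21}
$$

*Proof.* Theorem 1 gives $R_k^\star\ge R_k$, and a fair coin has error $1/2$. It remains to construct, for each path $\pi$, a local rule with error at most $R_\pi$.

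For each feature space, fix a refining sequence of finite partitions, indexed by $p$, that generates the Borel sets. Let $C_p$ be the largest number of cells at level $p$. Run the link-wise algorithm on the one-hot encoded cells, with $\lambda_j=1/(R_\pi+\varepsilon_j)$, $T=pC_p^2$, and $\mu=T^{-1/2}$. The classifier $\phi^{(p)}=T^{-1}\sum_i\mathbb E\phi_i$ depends only on the local marginals.

By martingale convergence, the Bayes errors of the quantized features tend to those of the original features. Theorem 2 therefore gives $\limsup_p\operatorname{err}_P(\phi^{(p)})\le R_\pi$ for every $P\in\mathcal P$ with these marginals.

Choose a subsequence that converges weakly in the $L^2$ space of the distribution of $h_k$. This choice uses only the local marginals. The limit takes values in $[0,1]$, and (3) is weakly continuous. The limit thus has error at most $R_\pi$ for all such $P$. ■

Before it saturates, (21) equals $\varepsilon$, $(1+\sqrt2)\varepsilon$, and about $3.85\varepsilon$ for $d=0,1,2$. No local rule improves on a coin in the worst case exactly when $(1+2\varepsilon)^{d+1}\ge2$. This happens at three hops for $\varepsilon=0.1$, and at seven hops for $\varepsilon=0.05$. Additional links and labeled agents reduce the minimax error only if they create a better single path.

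**Remark 1 (Different labels).** Suppose that agent $j$ has its own label $\gamma_j$, with $P(\gamma_j\ne\gamma_{j-1})\le\delta_j$, and that all errors are measured against the agents' own labels. By (16), changing the label changes $L_{j-1,m}$ by at most $\lambda_{j-1}$. Bound (19) then holds with the additional term $\kappa^{-1}\sum_{j\ge2}\lambda_{j-1}\delta_j$. We do not claim that this term is sharp.

**Remark 2 (Larger neighborhoods).** Add the label to the graph as a node adjacent to $\mathcal S$. Suppose that a rule knows the joint distribution of every set of nodes of diameter at most $r$. Then (21) remains exact with $d+1$ replaced by $\lceil(d+1)/r\rceil$. To see this, join all agents within distance $r$ of each other, and regard those within distance $r$ of the label as labeled. Theorem 3 gives the upper bound. The proof of Theorem 1 gives the lower bound, since it preserves the distribution of every clique and that of the label together with all labeled agents.

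## IV. Consequences for graph regularization

### A. The small step-size regime

Theorem 1 applies directly to the solutions of (1). The stochastic recursion in [1] uses a common sample across the network, so its fluctuations can depend on more than the local marginals. For the quadratic penalty, this dependence disappears over $O(1/\mu)$ iterations as $\mu\to0$.

**Corollary 1** *Take the family in Theorem 1. Run the recursion of [1] with $f(x)=x^2/2$, with $q_\ell=0$ outside $\mathcal S$, and with any fixed choice of the other parameters in (1). Draw the initial network vector from a fixed density, independently of the data. For every $\tau>0$, there is an $\omega$ under which the expected test error of $\operatorname{sign}(h_k^\top w_{k,\lfloor\tau/\mu\rfloor})$ tends to a limit of at least $R$ as $\mu\to0$.*

*Proof.* The network recursion has the form

$$
W_i=W_{i-1}+\mu F(W_{i-1},X_i)+O\big(\mu^2(1+\|W_{i-1}\|)\big),
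$$

where the $X_i$ are i.i.d. and finite-valued, and $F$ is smooth and globally Lipschitz in $W$. For such a recursion, $W_{\lfloor\tau/\mu\rfloor}$ converges in probability to the solution $W(\tau)$ of $\dot W=\mathbb EF(W,X)$ with the same initial condition [19].

This is the gradient flow of (1), which does not depend on $\omega$. Its time-$\tau$ map is a diffeomorphism, so $W(\tau)$ has a density and almost surely has no zero entry. Since the features are one-hot, the errors converge to those of $\operatorname{sign}(h_k^\top w_k(\tau))$. Apply (11) to the average of this classifier over the initial condition. ■

### B. An example on the complete graph

Formulation (1) can be arbitrarily far from the minimax error. The mechanism in the next example is related to the collapse of Laplacian learning with few labels [20].

**Proposition 1** *Let $\varepsilon,\delta\in(0,1/2)$. For all sufficiently large $N$, consider the complete graph with equal positive weights, one labeled agent, and $N$ unlabeled agents. There is a distribution with one-hot features and Bayes errors at most $\varepsilon$ such that the following holds. For both penalties, all $\eta,c>0$, and any ridge parameter, every stationary point of (1) gives each unlabeled agent an error of at least $1/2-\delta$.*

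Here a point is stationary if no directional derivative is negative. Decisions are $\operatorname{sign}(h_\ell^\top w_\ell)$, with a fixed tie-breaking rule.

*Proof.* Take an integer $K\ge1/\delta$ and distinct numbers $p_1,\dots,p_K\in[(1-\delta)/2,1/2]$, with smallest gap $\zeta>0$. Let $\nu$ be uniform on $\{1,\dots,K\}$, and let $P(\gamma=1\mid\nu)=p_\nu$. The labeled agent $0$ has feature $\gamma$. Agent $\ell\ge1$ has feature $(\nu,x_\ell)$, where $x_\ell$ is $\gamma$ flipped independently with probability $\varepsilon$.

With one-hot encoding, the $\tanh$ outputs $v_0(\gamma)$ and $v_\ell(\nu,x_\ell)$ are free variables in $(-1,1)$. Fix a stationary point, condition on $\nu$, and omit $\nu$ from the notation. For distinct unlabeled agents, every value of $(x_\ell,x_{\ell'})$ has probability at least $\varepsilon^2$.

Let $f(x)=|x|$, and suppose that the $2N$ numbers $v_\ell(\pm1)$, $\ell\ge1$, are not all equal. Their maximum or their minimum is attained on a set $\mathcal A$ of at most $N$ entries. Move these entries toward the others at unit speed. Each is paired with at least $N-1$ entries outside $\mathcal A$ that belong to other agents. Up to a positive factor, the directional derivative of the cost is therefore at most

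$$
|\mathcal A|\big(1-(N-1)\varepsilon^2\big),
$$

where the first term accounts for the links to agent $0$. This is negative for large $N$, a contradiction. Hence the decisions ignore $x_\ell$ for every $\nu$.

Let $f(x)=x^2/2$, and put $D=|v_0(1)-v_0(-1)|$. For fixed $v_0$, the cost is strictly convex and symmetric in the unlabeled agents. They therefore share one function $v$. Its values lie between those of $v_0$, because clipping cannot increase the cost. Stationarity gives, for $x=\pm1$,

$$
(N-1)P(x_1=x,x_2=-x)\big(v(x)-v(-x)\big)=\mathbb E\big[\mathbb 1\{x_1=x\}(v_0(\gamma)-v(x))\big].
$$

Thus $|v(1)-v(-1)|\le D/((N-1)\varepsilon^2)$. Adding the two equations gives

$$
\mathbb Ev(x_1)=v_0(-1)+p_\nu\big(v_0(1)-v_0(-1)\big).
$$

If $D=0$, the decisions ignore $x_\ell$. If $D>0$, these means are at least $D\zeta$ apart for different $\nu$. Once $(N-1)\varepsilon^2>2/\zeta$, the decisions can depend on $x_\ell$ for at most one $\nu$.

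For either penalty, a decision that ignores $x_\ell$ has conditional error at least $(1-\delta)/2$. The total error is at least $(1-1/K)(1-\delta)/2\ge1/2-\delta$. ■

On the same example, Algorithm 1 with unit thresholds has time-averaged error at most $(1+\sqrt2)\varepsilon/2+O(\mu)+O(1/(\mu T))$, independently of $N$.

## V. Conclusion

For agents with a common binary label, formula (2) is the exact worst-case limit for any redesign of graph regularization that uses only local marginals. A masked-box construction gives the lower bound, and a one-way relay with Huber's penalty gives the matching upper bound. The exact values for deterministic decisions and for unequal labels remain open. So does a lower bound for the synchronous recursion of [1] in steady state at a fixed step-size.
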